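# SUPEREXPONENTIAL LOWER BOUNDS FOR POTRA'S WIDE NEIGHBORHOOD METHODS ON SUFFICIENT HORIZONTAL LCP WITH SMALL RATIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra proposed four interior point algorithms for sufficient horizontal linear complementarity problems (HLCP) with $O((1+\kappa)\sqrt nL)$ iteration complexity, and left open whether the handicap $\kappa$ can satisfy $\log\kappa=\Omega(n^2)$. We consider data whose numerators and denominators are bounded by $H$, and put $\Psi=n\log n+n\min\{H,n\log H\}$. For fixed algorithm parameters, and for $n$ and $H$ above constants depending on them, each of the four algorithms needs $\exp(\Theta(\Psi))$ iterations in the worst case to reduce the duality gap by a factor of five. This is $n^{\Theta(n)}$ for bounded integer data and $2^{\Theta(n^2)}$ for $H=n$, although there are only $2^n$ complementary index sets. The two large update algorithms are started at the all-ones point, and the two corrector-predictor algorithms at a point that differs from it in one pair of variables. On the same problems, $O(\Psi^2)$ shorter Newton steps in the same neighborhood achieve the reduction. The largest handicap is also $\exp(\Theta(\Psi))$, even among $P$-matrices. Thus $\log\kappa=\Omega(n^2)$ is possible exactly when $H=\Omega(n)$.

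**Key words.** linear complementarity, interior point, lower bound, handicap, wide neighborhood, ill-conditioned matrix

**AMS subject classifications.** 90C51, 90C33, 90C60

## 1. Introduction.

Sufficient matrices originate in the work of Cottle, Pang, and Venkateswaran [5]. By a theorem of Väliaho [15], they are the matrices of finite handicap $\kappa$, for which Kojima, Megiddo, Noma, and Yoshise [11] had developed interior point methods requiring $O((1+\kappa)\sqrt nL)$ iterations. Here $L$ is the logarithm of the desired reduction of the duality gap. Potra [13] attained this bound in the wide neighborhood of Ai and Zhang [1], with four algorithms that need no knowledge of $\kappa$. Ma, Végh, and Vladu [12] have recently given a different method, which reduces the gap by a constant factor in $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ iterations.

The meaning of these bounds depends on how large $\kappa$ can be. De Klerk and E.-Nagy [6] showed that a matrix with entries $0,\pm1$ can have $\log\kappa=\Omega(n)$. E.-Nagy and Végh [8] proved that $\log(1+\kappa)$ is at most linear in the encoding length, which is $O(n^2\log n)$ for entries with $O(\log n)$ bits. The region between these results matters in [13]. The steplength search of its second algorithm costs $O(n\log n\log(1+\kappa))$ operations, and the comparison with earlier methods in [13, section 6] requires $\log\kappa=o(n^2)$. Potra notes there that he knows no example with $\log\kappa=\Omega(n^2)$ but cannot rule one out. A $2\times2$ matrix with large entries can have an arbitrarily large handicap, so we read this as a question about matrices with short entries.

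A large handicap need not make an algorithm slow. The classical exponential lower bounds for interior point methods use a central path with many turns, obtained from exponentially many redundant constraints [7] or from very large coefficients [2]. For linear programming, such geometric obstructions cannot exceed $2^n$ times a polynomial [3]. We know of no published superexponential lower bound for an interior point method on sufficient problems with bounded data.

In the present paper we determine both the largest handicap and the worst case iteration count of Potra's algorithms, up to constant factors in the exponent. For rational data with numerators and denominators bounded by $H$, and for $n$ and $H$ above suitable constants, both are $\exp(\Theta(\Psi))$, where

$$\Psi=\Psi(n,H)=n\log n+n\min\{H,\ n\log H\}.\tag{1.1}$$

The iteration count refers to a fivefold reduction of the gap with fixed algorithm parameters. In particular, the examples asked for in [13] exist with $H=n$ and do not exist with $H=o(n)$. The result on the handicap holds in standard form. The iteration bound uses the horizontal form, which is the setting of [13].

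The proof has two parts. We first construct rational matrices whose inverses have entries of size $\exp(\Omega(\Psi))$. The term $n\log n$, and the use of Hadamard matrices to obtain it, go back to Håstad [10] and Alon and Vũ [4]. For the other term we use a matrix all of whose eigenvalues have a very large denominator. We then insert these matrices into a problem on which long steps quickly use up the room in the neighborhood, while centering steps are too short to restore it. Stalling at a boundary is known in nonconvex programming [16]. Here it affects globally convergent methods, on problems where polynomially many shorter steps would suffice.

**Conventions.** Operations on vectors are componentwise. We write $e$ for the all-ones vector, $e_i$ for a unit vector, $[x;s]$ for concatenation, $v^+=\max\{v,0\}$, and $v^-=\min\{v,0\}$. The *height* of a reduced fraction is the larger of the absolute values of its numerator and denominator. The height of a matrix or vector is the largest height of an entry. Logarithms are natural.

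## 2. The sufficient HLCP and the four algorithms.

For $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for $z=[x;s]$ with

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0.\tag{2.1}$$

The *handicap* of $(Q,R)$ is the least $\kappa\ge0$ for which

$$Qu+Rv=0\quad\Longrightarrow\quad\|(uv)^-\|_1\le(1+4\kappa)\|(uv)^+\|_1.\tag{2.2}$$

The pair and the problem are *sufficient* if such a $\kappa$ exists. The handicap of a matrix $M$ is that of $(M,-I)$. A $P$-matrix, that is, a matrix with positive principal minors, is sufficient.

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$. With a point $z$ we associate

$$p=xs,\qquad\mu=\frac{e^Tp}{n},\qquad\delta=\left\|\left(\frac{p}{\gamma\mu}-e\right)^-\right\|_2.$$

Primes, bars, and iteration indices on $z$ carry over to these quantities. The Ai–Zhang neighborhood $\mathcal N$ consists of the points $z>0$ with $Qx+Rs=b$ and $\delta\le\alpha$. Its points satisfy $p\ge(1-\alpha)\gamma\mu e$.

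For $z\in\mathcal N$, let $w(a)=[u;v]$ be the unique solution of

$$su+xv=a,\qquad Qu+Rv=0.\tag{2.3}$$

A *first order trial point* is $z'=z+w(a)$, where $a$ has one of two types:

$$a=\theta_1(\gamma\mu e-p)^-+\theta_2(\gamma\mu e-p)^+,\quad\theta\in[0,1]^2\qquad\text{(split step)},$$

$$a=-\xi p,\quad\xi\in[0,1]\qquad\text{(affine step)}.$$

The *size* $\vartheta$ of the step is $\theta_1+\theta_2$ or $\xi$, respectively. By [13, Corollary 3.2 and section 4], first order trial points satisfy

$$z'\in\mathcal N\iff\mu'>0\ \text{ and }\ \delta'\le\alpha.\tag{2.4}$$

A *second order trial point* is, for $\xi\in[0,1]$,

$$z'=z+w(a)+w(\tilde a),\qquad a=-2\xi p,\quad[u;v]=w(a),\quad\tilde a=\xi^2p-uv.\tag{2.5}$$

This is the default predictor of [13, section 5], which applies to all sufficient problems. One iteration of each algorithm of [13] is as follows.

- **Algorithm 1** takes a split step minimizing $\mu'$ subject to $z'\in\mathcal N$.
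- **Algorithm 2** finds a split step by backtracking, with parameters $\rho_1,\rho_2\in(0,1)$. At each *level* $\tau=1,\rho_2,\rho_2^2,\dots$ it runs through $\Theta(\log n)$ regions of the $\theta$-plane: rectangles $[0,\rho_1^i\tau]\times[0,\tau]$ for $i=0,1,\dots$, followed by a triangle. A minimizer of $\mu'$ over a region is a *candidate*, and the first candidate in $\mathcal N$ is accepted. Every region of level $\tau$ lies in $[0,\tau]^2$ and contains a point with $\theta_2=\tau$.
- **Algorithm 3** first takes a split step minimizing $\delta'$ subject to $\theta_1\le\theta_2$ and $0<\mu'\le(1-0.15\theta_1)\mu$. After this corrector, it takes an affine step minimizing $\mu'$ subject to $z'\in\mathcal N$.
- **Algorithm 4** is Algorithm 3 with (2.5) in place of the affine step.

Ties may be broken arbitrarily. No step of these algorithms increases $\mu$.

**Theorem 2.1** (Potra [13]). *On a sufficient HLCP with handicap $\kappa$, and from any $z^0\in\mathcal N$, each of Algorithms 1–4 reaches $\mu_k\le\exp(-L)\mu_0$, $L\ge1$, within $O((1+\kappa)\sqrt nL)$ iterations.*

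Our lower bound also covers inexact searches. For $\chi\in(0,1]$, call a method *$\chi$-greedy* if its iterations have the following form. Each consists of one or two first order steps that end in $\mathcal N$ and do not increase $\mu$. The last of them decreases $\mu$ by at least $\chi$ times as much as any step of the same type, from the same point, that ends in $\mathcal N$. Algorithms 1 and 3 are $1$-greedy.

## 3. The handicap of problems of bounded height.

All implied constants in this section are absolute.

### 3.1. An upper bound.

The next proof is the two-vector argument of E.-Nagy and Végh [8], written for pairs and with the denominators accounted for.

**Lemma 3.1.** *A sufficient pair of height at most $H$, $H\ge2$, satisfies $\log(1+\kappa)=O(\Psi(n,H))$.*

*Proof.* The least common denominator of a row of $[Q\ R]$ is at most $H^{2n}$. It also divides $\operatorname{lcm}(1,\dots,H)=\exp(O(H))$ (see [9]). Clear the denominators row by row. By Hadamard's inequality, all subdeterminants are then bounded in absolute value by some $\Delta=\exp(O(\Psi))$.

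Let $w=[u;v]$ lie in the null space of $[Q\ R]$. By conformal decomposition [14], $w=\sum_k\lambda_kw^k$ with at most $2n$ terms and $\lambda_k>0$. Here the $w^k=[u^k;v^k]$ are null vectors of minimal support whose nonzero entries agree in sign with $w$. By Cramer's rule they can be taken integral, with entries bounded by $\Delta$. The numbers

$$A_{kl}=\sum_{i:\,u_iv_i>0}u_i^kv_i^l,\qquad B_{kl}=-\sum_{i:\,u_iv_i<0}u_i^kv_i^l$$

are integers in $[0,n\Delta^2]$. We have $\|(uv)^+\|_1=\sum\lambda_k\lambda_lA_{kl}$ and $\|(uv)^-\|_1=\sum\lambda_k\lambda_lB_{kl}$. The same formulas apply to every nonnegative combination of the $w^k$.

We claim that $B_{kl}>0$ implies $\lambda_k\lambda_l\le\|(uv)^+\|_1$. This is clear if $A_{kl}+A_{lk}>0$. Otherwise, (2.2) applied to $w^k+\tau w^l$ gives

$$\tau B_{kl}\le(1+4\kappa)(A_{kk}+\tau^2A_{ll})\qquad\text{for all }\tau>0.$$

Hence $A_{kk},A_{ll}\ge1$, so $\|(uv)^+\|_1\ge\max\{\lambda_k^2,\lambda_l^2\}$, and the claim follows. Summing over $k,l$ gives $1+4\kappa\le4n^3\Delta^2$. ∎

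### 3.2. Ill-conditioned rational matrices.

**Lemma 3.2.** *For all sufficiently large $k$ and $H$ there is a $k\times k$ matrix $F$ of height at most $H$ such that*

(i) *all principal minors of $F$ are nonzero;*

(ii) *$F_{ji}=0$ whenever $F_{ij}$ is not an integer;*

(iii) *the largest absolute value $G$ of an entry of $F^{-1}$ satisfies $\log G=\Theta(\Psi(k,H))$.*

*With $k\log k$ in place of $\Psi(k,H)$, the entries can be taken from $\{0,\pm1,\pm2\}$.*

*Proof.* The upper bounds on $G$ follow from Cramer's rule after clearing denominators as above. For the lower bound we give one construction for each term of $\Psi$, take the better one, and pad it with an identity block. In both constructions all denominators are odd. Modulo 2, both matrices are triangular with unit diagonal, which proves (i).

Let $h$ be the largest power of two with $5h\le k$. Identify $0,\dots,h-1$ with their binary vectors, and let $W_{ij}=(-1)^{i\cdot j}$, so that $W^2=hI$.

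*First construction.* Let $S$ have ones on the subdiagonal and zeros elsewhere, and put

$$F=\begin{bmatrix}I&-W\\-2SW&I\end{bmatrix}.$$

The lower right block of $F^{-1}$ is $(I-2hS)^{-1}$, which has the entry $(2h)^{h-1}$.

*Second construction.* Put $m=\min\{h-1,\lfloor H/(3\log H)\rfloor\}$. By the prime number theorem [9], there are distinct primes $q_1,\dots,q_m$ in $(H/2,H]$. Let $D$ be their product. Define $c_0=1$, $c_j=1/q_j$ for $1\le j\le m$, and $c_j=0$ for $m<j<h$. Let $C_{ij}=c_{i\oplus j}$, where $\oplus$ is addition of binary vectors modulo 2. The columns of $W$ are eigenvectors of $C$, and

$$WCW=h\operatorname{diag}(\lambda_i),\qquad\lambda_i=1+\sum_{j=1}^m\frac{(-1)^{i\cdot j}}{q_j}\in\left[\tfrac12,\tfrac32\right].$$

The numbers $m_i=2hD\lambda_i$ are even integers in $[hD,3hD]$. They are coprime to $D$, because $D\lambda_i\equiv\pm D/q_j\not\equiv0\pmod{q_j}$.

We next define numbers $f_h,\dots,f_0$ with $D^if_i\in\mathbb Z$, starting from $f_h=D^{-h}$. Given $f_{i+1}$, choose an integer $b_i\in[0,m_i)$ with

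$$D^{i+1}b_i\equiv D^{i+1}f_{i+1}\pmod{m_i},$$

and set $f_i=D(f_{i+1}-b_i)/m_i$. Then $D^if_i$ is an integer and

$$f_{i+1}=2h\lambda_if_i+b_i.\tag{3.1}$$

From $|f_i|\le|f_{i+1}|/h+D$ we get $|f_i|\le2D$ by induction. Moreover $b_{h-1}$ is odd, since $D^hb_{h-1}\equiv1$ modulo an even number.

Let $B=2\lfloor H/2\rfloor$. The integers $f_0,b_0,\dots,b_{h-1}$ have absolute value at most $3hH^{h-1}<B^{2h}$. Each such integer $b$ can therefore be written as $\sum_{j<2h}d_jB^j$ with integers $|d_j|<B$. Denote by $\langle b,U\rangle$ the linear form $\sum_jd_jU_j$.

Let $F$ be the matrix of the following system. Its $5h$ unknowns are ordered as $U_1,\dots,U_{2h-1},U_0,X,Y,Z$, where $X,Y,Z\in\mathbb R^h$:

$$\begin{aligned}
U_j-BU_{j-1}&=0&&(1\le j<2h),\\
2(WZ)_{h-1}+\langle b_{h-1},U\rangle&=1,\\
X_0-\langle f_0,U\rangle&=0,\\
X_{i+1}-2(WZ)_i-\langle b_i,U\rangle&=0&&(0\le i\le h-2),\\
Y-WX&=0,\\
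Z-CY&=0.
\end{aligned}$$

The height of $F$ is at most $H$. Since $B$ is even and $b_{h-1}$ is odd, $F$ is unit lower triangular modulo 2. Nonintegral entries occur only in the block $C$, and the block in the transposed position vanishes. This gives (ii).

The homogeneous equations imply $\langle b,U\rangle=bU_0$ and $(WZ)_i=h\lambda_iX_i$. By (3.1), they give $X_i=f_iU_0$. The remaining equation then reads $f_hU_0=1$. Thus $F^{-1}$ has the entry $D^h$, and

$$\log D^h\ge hm\log(H/2)=\Omega(k\min\{H,k\log H\}).\qquad∎$$

### 3.3. Matrices with the largest handicap.

**Theorem 3.3.** *For all sufficiently large $n$ and $H$, the largest handicap of a sufficient pair of order $n$ and height at most $H$ is $\exp(\Theta(\Psi(n,H)))$. The same holds for $P$-matrices.*

*Proof.* By Lemma 3.1, it suffices to construct a $P$-matrix. Take $F$ from Lemma 3.2 with order $\lfloor n/2\rfloor-1$ and height bound $\lfloor(H-1)/2\rfloor$. Put

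$$A=\begin{bmatrix}I&-I\\-I&I\end{bmatrix}+\begin{bmatrix}F-F^T&F+F^T\\-F-F^T&F^T-F\end{bmatrix}.$$

By (ii), $A$ has height at most $H$. The second summand is skew-symmetric, so

$$[u;v]^TA[u;v]=\|u-v\|_2^2,\qquad A[u;u]=[2Fu;-2Fu].$$

In particular, the principal minors of $A$ are nonnegative. Suppose that one vanishes, and extend a nonzero null vector of that submatrix by zeros. By the first identity, the resulting vector has the form $[u;u]$. By the second, $Fu$ vanishes on the support of $u$, contrary to (i). Hence $A$ is a $P$-matrix.

Choose a column $g=F^{-1}e_i$ with an entry $|g_j|=G$, and let $f=[2e_i;-2e_i]$. The block triangular matrix

$$M=\begin{bmatrix}1&0&0\\-f&A&0\\0&-e_j^T&1\end{bmatrix}$$

is a $P$-matrix. It maps $[1;g;g;g_j/2]$ to $[1;0;0;-g_j/2]$, so $1+4\kappa\ge G^2/4$. If $n$ is odd, append a diagonal entry 1. ∎

**Corollary 3.4.** *Sufficient pairs, or $P$-matrices, of height at most $H(n)$ with $\log\kappa=\Omega(n^2)$ exist if and only if $H(n)=\Omega(n)$.*

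## 4. A family of problems on which the algorithms stall.

Fix real numbers $r,d,c,\beta$ with

$$\tfrac12\le r\le1,\qquad0<d\le c,\qquad\left(1-\tfrac\alpha2\right)\gamma\le1-d^2\le\left(1-\tfrac\alpha4\right)\gamma,\qquad c(\beta-r)=rd.\tag{4.1}$$

These conditions imply $1/\sqrt2\le d<1$. Let $\mathcal J\subset\{3,\dots,n\}$, and assume

$$\frac{\alpha n}{32}\le|\mathcal J|\le\frac{\alpha n}{16},\qquad G\ge2^n,\qquad G\le g_j\le2G\quad(j\in\mathcal J).\tag{4.2}$$

We call the indices in $\mathcal J$ *fast* and the others *slow*. With the notation

$$y=x-s,\qquad\sigma=x+s,\qquad t=x_1+s_1-2x_2,\qquad T=1+Gt,$$

consider the HLCP whose linear equations are

$$y_1=2c(\beta-x_2),\qquad y_i=0\quad(i\ne1\text{ slow}),\qquad y_j=g_jt\quad(j\in\mathcal J).\tag{4.3}$$

A solution $[u;v]$ of the homogeneous equations with $uv\le0$ vanishes first at the slow indices $i\ne1$, then at index 1, and then on $\mathcal J$. By compactness of the unit sphere, the problem is sufficient.

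Let $\hat z$ be given by

$$\hat x_1=r(1+d),\qquad\hat s_1=r(1-d),\qquad\hat x_i=\hat s_i=r\quad(i\ne1).\tag{4.4}$$

This point satisfies (4.3) with $t=0$, and $\hat\mu\le r^2$. Only its first product can lie below $\gamma\hat\mu$, and $\hat\delta\le\alpha/2$. Thus $\hat z\in\mathcal N$.

Throughout this section, constants may depend on $\alpha,\gamma,\rho_1,\rho_2,\chi$ and the numbers in (4.1). They do not depend on $n$, $G$, or the $g_j$. We assume that $n$ is sufficiently large, and put

$$\varepsilon=G^{-1/3}.$$

By (4.2), $n=O(\log(1/\varepsilon))$.

### 4.1. Estimates for one step.

Call $z\in\mathcal N$ *confined* if

$$\mu\le r^2,\quad0\le t\le\varepsilon,\quad p_j\le2\ \ (j\in\mathcal J),\quad|x_i-\hat x_i|+|s_i-\hat s_i|\le\sqrt\varepsilon\ \ (i\notin\mathcal J).$$

The point $\hat z$ is confined. At a confined point, the slow products alone give

$$\mu\ge\mu_*:=(1-\alpha/8)r^2>1/5.\tag{4.5}$$

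Together with (4.1) and $\sigma^2=y^2+4p$, this yields

$$\gamma\mu_*-p_1=\Omega(1),\quad p_2-\gamma\mu=\Omega(1),\quad p_i=\Theta(1)\ \ \forall i,\quad\sigma_j=\Theta(T)\ \ (j\in\mathcal J).\tag{4.6}$$

System (2.3) can be solved explicitly. With $\Delta y=u-v$,

$$u=\frac{a+x\Delta y}{\sigma},\qquad v=\frac{a-s\Delta y}{\sigma}.\tag{4.7}$$

Here $\Delta y_i=0$ for slow $i\ne1$, $\Delta y_1=-ca_2/x_2$, and $\Delta y_j=g_j\ell(a)$ for $j\in\mathcal J$, where

$$\ell(a)=\frac{2a_1}{\sigma_1}-\left(1+\frac{cy_1}{\sigma_1}\right)\frac{a_2}{x_2}\tag{4.8}$$

is the change of $t$ along $w(a)$. The problem is designed so that at a confined point every first order direction increases $t$. Consequently the two parts of a split step cannot cancel in $t$.

**Lemma 4.1.** *Let $z$ be confined, let $z'$ be a first order trial point of size $\vartheta$, and write $T'=(1+\varrho)T$. Then*

$$\varrho=\Theta(\vartheta G/T),\qquad\mu-\mu'=\Theta(\varrho^2)+O(\varepsilon^2).\tag{4.9}$$

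*If $\mu'>0$, then $\varrho=O(1)$, the slow variables change by $O(\varepsilon)$, and $p_j'\le p_j+O(\varepsilon)$ for $j\in\mathcal J$. If in addition $T\ge1/\varepsilon$, then*

$$p_j'=(1-\varrho^2)p_j+O(\varepsilon)\qquad(j\in\mathcal J).\tag{4.10}$$

*Proof.* We have $\|a\|_\infty=O(\vartheta)$ and $y_1>0$. For a split step, $a_1=\theta_2(\gamma\mu-p_1)$ and $a_2=-\theta_1(p_2-\gamma\mu)$. Hence $\ell(a)=\Theta(\vartheta)$ by (4.5), (4.6), and (4.8). The same holds for an affine step, since then

$$\ell(a)\ge\xi(x_2-2p_1/\sigma_1)=\xi\left(rd^2+O(\sqrt\varepsilon)\right).$$

As $\varrho=G\ell(a)/T$, this proves the first relation in (4.9). Since $T/G\le2\varepsilon$, it also gives $\vartheta=O(\varepsilon\varrho)$.

The slow variables and their products change by $O(\vartheta)$. For $j\in\mathcal J$, put $\varrho_j=g_j\ell(a)/\sigma_j=\Theta(\varrho)$. By (4.7),

$$p_j'=p_j+a_j+\frac{a_j^2}{\sigma_j^2}+a_j\frac{y_j}{\sigma_j}\varrho_j-p_j\varrho_j^2=(1-\varrho_j^2)p_j+O(\varepsilon\varrho+\varepsilon\varrho^2).\tag{4.11}$$

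Since $|\mathcal J|=\Theta(n)$, averaging gives $\mu-\mu'=\Theta(\varrho^2)+O(\varepsilon\varrho)$. The second relation in (4.9) follows from the arithmetic-geometric mean inequality.

If $\mu'>0$, then $\mu-\mu'<1$. Hence $\varrho=O(1)$, and both $\vartheta$ and the error term in (4.11) are $O(\varepsilon)$. Finally, $\sigma_j$ and $g_jT/G$ are both equal to $g_jt+O(1)$. Therefore $\varrho_j=\varrho(1+O(1/T))$, which gives (4.10). ∎

The second order predictor is short for a different reason: a long step would increase the gap.

**Lemma 4.2.** *Let $z$ be confined, and let $z'$ be a second order trial point with $\mu'\le\mu$. Then $z'>0$, the slow variables and all products change by $O(\varepsilon)$, and*

$$T\le T'\le(1+O(\varepsilon^{1/3}))T.$$

*Proof.* Use the notation of (2.5), and let $[\tilde u;\tilde v]=w(\tilde a)$. Put $\varrho=G\ell(a)/T$ and $\varrho_j=g_j\ell(a)/\sigma_j$. As in the previous proof, $\ell(a)=\Theta(\xi)$, $\varrho_j=\Theta(\varrho)$, and $\xi=O(\varepsilon\varrho)$. The slow variables change by $O(\xi)$.

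We have $u_2=v_2=-\xi x_2$, so $\tilde a_2=0$. Also $v_1\le0$, and

$$u_1=2\xi x_1(cx_2-s_1)/\sigma_1\ge0,$$

because $cx_2-s_1=r(c+d-1)+O(\sqrt\varepsilon)>0$. Thus $\tilde a_1\ge0$, and $0\le\ell(\tilde a)=O(\xi^2)$.

Let $j\in\mathcal J$. Formula (4.7) gives

$$u_j=x_j\varrho_j(1+O(\varepsilon)),\qquad v_j=-s_j\varrho_j(1+O(\varepsilon)),\qquad\tilde a_j=p_j\varrho_j^2(1+O(\varepsilon)).$$

Since $0\le g_j\ell(\tilde a)/\sigma_j=O(\xi\varrho)=O(\varepsilon\varrho^2)$, it also gives

$$\tilde u_j=x_j\varrho_j^2\left(\frac{s_j}{\sigma_j}+O(\varepsilon)\right),\qquad\tilde v_j=s_j\varrho_j^2\left(\frac{x_j}{\sigma_j}+O(\varepsilon)\right).$$

Both numbers are at least $p_j\varrho_j^2/(2\sigma_j)$. For $\tilde u_j$ this follows from $\ell(\tilde a)\ge0$, and for $\tilde v_j$ from $x_j/\sigma_j\ge1/2$. The identity $p'=(1-\xi)^2p+u\tilde v+\tilde uv+\tilde u\tilde v$ now yields

$$p_j'-p_j=O(\varepsilon\varrho)+p_j\varrho_j^3\left(\frac{y_j}{\sigma_j}+O(\varepsilon)\right)+\tilde u_j\tilde v_j,\qquad\frac{p_j^2\varrho_j^4}{4\sigma_j^2}\le\tilde u_j\tilde v_j=O(\varrho^4).\tag{4.12}$$

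We have $y_j\ge0$ and $y_j^2+4p_j=\sigma_j^2$. So either $y_j/\sigma_j\ge1/2$ or $p_j/\sigma_j^2\ge3/16$. In both cases

$$p_j'-p_j\ge\Omega(\min\{\varrho^3,\varrho^4\})-O(\varepsilon\varrho).$$

Averaging over all indices and using $\mu'\le\mu$, we obtain $\varrho=O(\varepsilon^{1/3})$. The assertions follow from (4.12), the formulas for the directions, and $T'-T=G(\ell(a)+\ell(\tilde a))$. ∎

At a confined point, these lemmas show that trial points with $0<\mu'\le\mu$ and $\delta'\le\alpha$ have $\mu'$ bounded away from zero. The corresponding steplengths form a compact set, so the minimizers required by the algorithms exist.

For Algorithm 2, (4.9) has the following consequence. There are constants $c_1,c_2>0$ such that at a confined point every candidate of level $\tau$ satisfies

$$c_1(\tau G/T)^2-c_2\varepsilon^2\le\mu-\mu'\le c_2(\tau G/T)^2+c_2\varepsilon^2.\tag{4.13}$$

Indeed, all steps in its region have size at most $2\tau$, and at least one has size at least $\tau$.

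### 4.2. The lower bound.

To leave the confined set, an algorithm must increase $T$ from $1/\varepsilon$ to about $1/\varepsilon^2$. We show that in this range the product vectors move essentially along a line. The steplength rules use up the available part of that line at a geometric rate, which lets $T$ grow only by a bounded factor.

**Theorem 4.3.** *Assume (4.1) and (4.2), with $n$ sufficiently large. Apply one of Algorithms 1–4, or a $\chi$-greedy method, to (4.3) from $z^0=\hat z$. Then $z^k$ is confined, and hence $\mu_k>1/5$, for all $k\le G^{1/20}$.*

*Proof.* Put $N=\lfloor G^{1/20}\rfloor$ and $\zeta=\varepsilon^{2/5}$. Since $N\le\varepsilon^{-3/20}$,

$$nN\varepsilon=o(\zeta^2),\qquad N\sqrt\zeta=o(1).\tag{4.14}$$

By Lemmas 4.1 and 4.2, a step taken from a confined point moves the slow variables by $O(\varepsilon)$ and raises the fast products by at most $O(\varepsilon)$. It multiplies $T$ by a factor between 1 and $O(1)$. As $N\varepsilon=o(\sqrt\varepsilon)$, the first point that is not confined, if it occurs within $N$ iterations, must have $t>\varepsilon$.

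Suppose that this happens during the iteration starting at $z^K$, where $K<N$. Then $T_K=\Omega(\varepsilon^{-2})$. Let $k_0$ be the first index with $T_{k_0}\ge1/\varepsilon$. Since $T_{k_0}=O(1/\varepsilon)$, we have $k_0<K$ and

$$T_K/T_{k_0}=\Omega(1/\varepsilon).\tag{4.15}$$

We will show that this ratio is bounded.

*Step 1: the products lie near a line.* Let $\mathcal Z$ consist of the iterates $z^{k_0},\dots,z^K$, the intermediate points between them, and all first order trial points from these points whose gap lies in $[\mu_*,1]$. Let $q$ agree with $p^{k_0}$ on $\mathcal J$ and vanish elsewhere.

Up to errors $O(\varepsilon)$, each step under consideration leaves the slow products fixed and multiplies all fast products by a common factor. This factor is $1-\varrho^2$ by (4.10), or 1 by Lemma 4.2. It is always bounded. For a step actually taken it lies in $(0,1]$, because the products before and after the step are $\Theta(1)$. The errors therefore accumulate additively.

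It follows that, on $\mathcal Z$, the vector $p-p^{k_0}$ is within $O(N\varepsilon)$ of a multiple of $q$ in the maximum norm. Since $e^Tq/n=\Theta(1)$, taking means identifies this multiple:

$$\|p-P(\mu)\|_\infty=O(N\varepsilon),\qquad P(\mu):=p^{k_0}+(\mu-\mu_{k_0})\frac{nq}{e^Tq}.$$

By (4.14), every point of $\mathcal Z$ thus satisfies

$$\delta^2=\varphi(1/\mu)+o(\zeta^2),\qquad\varphi(\omega):=\left\|\left(e-\frac{\omega P(1/\omega)}{\gamma}\right)^+\right\|_2^2.$$

*Step 2: strong convexity.* The vector $\omega P(1/\omega)$ is affine in $\omega$, so each of the $n$ terms of $\varphi$ is convex. By (4.6), on $[1,1/\mu_*]$ the first term equals $(1-\omega p_1^{k_0}/\gamma)^2$. Its second derivative is $\Omega(1)$. Hence, for $\omega_1<\omega_2<\omega_3$ in this interval,

$$\varphi(\omega_2)\le\max\{\varphi(\omega_1),\varphi(\omega_3)\}-\Omega\big((\omega_2-\omega_1)(\omega_3-\omega_2)\big).$$

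Consequently, for $\bar z,z'\in\mathcal Z$,

$$\mu_K+\zeta\le\mu'\le\bar\mu-\zeta\quad\Longrightarrow\quad\delta'^2\le\max\{\bar\delta^2,\delta_K^2\}-\Omega(\zeta^2).\tag{4.16}$$

In particular, let $\bar z$ be an iterate or intermediate point in $\mathcal Z$. By (2.4), every first order trial point from $\bar z$ with gap in $[\mu_K+\zeta,\bar\mu-\zeta]$ belongs to $\mathcal N$. Moreover, every gap in $(0,\bar\mu]$ is attained by an affine step, and also by a split step with $\theta_1=0$. This follows by continuity, since by (4.9) a step of size 1 gives a negative gap.

*Step 3: the remaining decrease contracts.* Put $E_k=\mu_k-\mu_K\in[0,1]$. We claim that for some constant $c_3\in(0,1]$,

$$E_{k+1}\le(1-c_3)E_k+O(\zeta)\qquad(k_0\le k<K).\tag{4.17}$$

Consider first a $\chi$-greedy method; this covers Algorithms 1 and 3. Let $\bar z$ be the point from which the last step of the iteration starts. If $\bar\mu-\mu_K<2\zeta$, then $E_{k+1}<2\zeta$. Otherwise, Step 2 provides a step of the same type that ends in $\mathcal N$ with gap $\mu_K+\zeta$. Therefore

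$$E_{k+1}\le(1-\chi)(\bar\mu-\mu_K)+\zeta\le(1-\chi)E_k+\zeta.$$

For Algorithm 2, we may assume that $E_k/\zeta$ exceeds a large constant, since otherwise (4.17) follows from $E_{k+1}\le E_k$. Let $\tau$ be the first level with $c_2(\tau G/T_k)^2\le E_k/2$. Since $G/T_k\ge1/(2\varepsilon)$, we have $\tau<1$, and hence $c_2(\tau G/T_k)^2>\rho_2^2E_k/2$. By (4.13), every candidate of this level decreases the gap by an amount in $[\zeta,E_k-\zeta]$, so it lies in $\mathcal N$. The search thus stops at level $\tau$ or earlier. Using (4.13) again,

$$E_k-E_{k+1}\ge\frac{c_1\rho_2^2}{2c_2}E_k-c_2\varepsilon^2.$$

For Algorithm 4, let $\bar z$ be the corrected point obtained from $z^k$. No corrector increases $\delta$, because $\theta=0$ satisfies its constraints. By Lemma 4.2, each predictor changes $\delta^2$ by $O(n\varepsilon)$. Hence $\delta_K^2\le\bar\delta^2+o(\zeta^2)$. Suppose that $\bar\mu-\mu_K\ge2\zeta$. Take a split step from $z^k$ with $\theta_1=0$ and $\mu'=\mu_K+\zeta$. It satisfies the constraints of the corrector, and (4.16) gives $\delta'<\bar\delta$. This contradicts the choice of $\bar z$. Thus $E_{k+1}\le\bar\mu-\mu_K<2\zeta$, and (4.17) is proved.

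*Step 4: summation.* By (4.17),

$$E_k\le(1-c_3)^{k-k_0}+O(\zeta).$$

A first order step in iteration $k$ decreases the gap by at most $E_k$. By (4.9), it has $\varrho=O(\sqrt{E_k}+\varepsilon)$. Together with Lemma 4.2 and (4.14), this gives

$$\log\frac{T_K}{T_{k_0}}\le\sum_{k=k_0}^{K-1}O\left(\sqrt{E_k}+\varepsilon^{1/3}\right)=O(1+N\sqrt\zeta)=O(1),$$

which contradicts (4.15). ∎

### 4.3. Shorter steps do not stall.

**Proposition 4.4.** *Under the assumptions of Theorem 4.3, there is a sequence of $O(\log^2G)$ affine steps from $\hat z$, with all iterates in $\mathcal N$, that ends at a point with $\mu<1/10$.*

*Proof.* Take $\xi=\eta T/G$, where $\eta=c_4/\log G$ and $c_4\in(0,1]$ is a small constant. Continue as long as $x_2\ge1/4$ and

$$1-\frac\alpha8\le\frac{p_i/p_2}{\hat p_i/\hat p_2}\le1+\frac\alpha8\qquad\text{for all }i.\tag{4.18}$$

Consider such a point, with $x_2\le r$ and $t\ge0$. All products are $\Theta(1)$, and $0<y_1=O(1)$. Hence $t=O(1)$, $\xi=O(\eta)$, and $\sigma_j=\Theta(T)$ on $\mathcal J$. Also $p_1\le p_2/2$, so (4.8) gives $\ell(a)\ge\xi(x_2-\sqrt{p_1})=\Omega(\xi)$. The step therefore decreases $x_2$ and multiplies $T$ by $1+\Theta(\eta)$.

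By (4.7), all components of $u/x$ and $v/s$ are $O(\eta)$. Thus $z'>0$ and

$$p_i'=(1-\xi)p_i(1+O(\eta^2))\qquad\text{for all }i.$$

Since $T=O(G)$, the process stops after $O(\eta^{-1}\log G)$ steps. Over these steps the ratios in (4.18) change by factors $\exp(O(\eta\log G))=\exp(O(c_4))$. For small $c_4$, (4.18) therefore holds throughout, including at the last point. There $x_2<1/4$, and $\mu\le\frac98p_2<1/10$.

Finally, (4.18) implies $p_i\ge\gamma\mu$ for $i\ne1$, and

$$\frac{p_1}{\gamma\mu}\ge\frac{(1-\alpha/2)(1-\alpha/8)}{1+\alpha/8}\ge1-\alpha.$$

So all iterates lie in $\mathcal N$. ∎

## 5. Worst case iteration complexity.

It remains to express (4.3) with data of small height, and to reach $\hat z$ from the all-ones point.

**Theorem 5.1.** *Fix $\alpha,\gamma,\rho_1,\rho_2,\chi$. There are positive constants $n_0,H_0,c_0$, depending only on these parameters, such that the following holds for $n\ge n_0$ and $H\ge H_0$.*

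(i) *There is a sufficient HLCP of dimension $n$, with $Q,R,b$ of height at most $H$, on which Algorithms 1 and 2, started at $z^0=[e;e]\in\mathcal N$, satisfy*

$$\mu_k>\mu_0/5\qquad\text{for all }k\le\exp(c_0\Psi(n,H)).$$

(ii) *The same holds for Algorithms 3 and 4, and for all $\chi$-greedy methods, with a starting point in $\mathcal N$ that has height at most $H_0$ and differs from $[e;e]$ only in $(x_1,s_1)$.*

(iii) *With $n\log n$ in place of $\Psi$, the data $Q,R,b$ in (i) and (ii) can be taken to be integers of absolute value at most $H_0$.*

(iv) *On every sufficient HLCP with $Q,R$ of height at most $H$, and from every $z^0\in\mathcal N$, Algorithms 1–4 reach $\mu_k\le\mu_0/5$ within $\exp(O(\Psi(n,H)))$ iterations.*

*Proof.* Part (iv) follows from Theorem 2.1 and Lemma 3.1.

For the other parts, take $F$ from Lemma 3.2 with order $m=\lfloor\alpha n/32\rfloor$. Then $\log G=\Theta(\Psi(n,H))$, and $G\ge2^n$ for large $n$. After changing the signs of some columns of $F$, we have a column $f=F^{-1}e_i\ge0$ with largest entry $f_j=G$.

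Let $\mathcal J$ consist of the last $2m$ indices. Split $y_{\mathcal J}=[y^{(1)};y^{(2)}]$ into halves, and impose

$$F(y^{(1)}-y^{(2)})=te_i,\qquad y^{(2)}=(y_j^{(1)}-y_j^{(2)})e.\tag{5.1}$$

Written in terms of $x$ and $s$, these $2m$ equations have coefficients of height at most $H$. They are equivalent to

$$y^{(1)}=t(f+Ge),\qquad y^{(2)}=tGe.$$

These are fast equations as in (4.3), and they satisfy (4.2). The algorithms depend only on the affine space defined by the equations, so section 4 applies to (5.1) together with the slow equations. Below we choose $\beta\in\{1,2\}$ and a rational $c$ depending only on $\alpha,\gamma$. After clearing one denominator, the slow equations have bounded integer coefficients.

For (ii), take $r=1$, $\beta=2$, and a rational $c=d$ satisfying (4.1). Start at $\hat z$ and apply Theorem 4.3, noting that $\mu_0\le1$.

For (i), take $r=(1+\gamma)/2$ and $\beta=1$. Choose a rational $c$ such that $d=c(1-\gamma)/(1+\gamma)$ satisfies (4.1). The point $[e;e]$ is feasible. There a split step has $a=-\theta_1(1-\gamma)e$, and $\ell(a)=0$ by (4.8). With $\lambda=\theta_1(1-\gamma)/2$, the trial point is

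$$x_1'=1-\lambda+c\lambda,\qquad s_1'=1-\lambda-c\lambda,\qquad x_l'=s_l'=1-\lambda\quad(l\ne1).$$

Its gap $(1-\lambda)^2-c^2\lambda^2/n$ is strictly decreasing in $\theta_1\in[0,1]$. For $\theta_1=1$ the trial point is $\hat z\in\mathcal N$. Both algorithms therefore produce $z^1=\hat z$, and Theorem 4.3 applies from there.

For (iii), use the integer matrix of Lemma 3.2. ∎

For $H\ge n^2$ we have $\Psi=\Theta(n^2\log H)$. The lower bound is then exponential in the full encoding length, even when each entry has only $O(\log n)$ bits.

**Corollary 5.2.** *On the problems constructed for Theorem 5.1(i) and (ii), and from the same starting points, $O(\Psi^2)$ first order steps with iterates in $\mathcal N$ suffice to reach $\mu\le\mu_0/5$.*

*Proof.* At most one step leads to $\hat z$. Apply Proposition 4.4, using $\log G=O(\Psi)$ and $\mu_0\ge1/2$. ∎

The same problems show that the bound of [13, Lemma 3.12] on the length of the steplength search is attained.

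**Corollary 5.3.** *On the problems constructed for Theorem 5.1(i), $\log\kappa=\Theta(\Psi)$. Algorithm 2 examines $\Omega(\log n\log\kappa)$ candidates in each of $\exp(\Omega(\Psi))$ consecutive iterations.*

*Proof.* The first assertion follows from Lemma 3.1, Theorem 2.1, and Theorem 5.1(i). At a confined point, (4.13) shows that a candidate with positive gap has level $\tau=O(T/G)=O(\varepsilon)$. The search therefore runs through $\Omega(\log G)=\Omega(\log\kappa)$ complete levels, each with $\Theta(\log n)$ candidates. ∎

If each candidate is evaluated in full, at a cost of $\Theta(n)$ operations, then for $H\ge n$ these searches cost $\Omega(n^3\log n)$ operations each. This exceeds the cost of a dense matrix factorization.

## 6. Conclusions.

For rational data of height at most $H$, with $n$ and $H$ above suitable constants, the largest handicap and the worst case iteration count of Potra's four algorithms are both $\exp(\Theta(\Psi))$. The regime $\log\kappa=\Omega(n^2)$ left open in [13] begins at $H=\Theta(n)$. No sharper analysis can give these algorithms a bound of the form $2^{O(n)}L$, even for bounded integer data. For the two large update algorithms this remains true with a perfectly centered start.

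In our examples the difficulty lies in the choice of steplengths. Every $\chi$-greedy method stalls at $\hat z$, whereas polynomially many shorter affine steps reduce the gap. The lower bound therefore makes no claim about path following methods in general.

We have not determined the constants in the exponents. We also do not know whether the iteration bound holds in standard form with a matrix, right-hand side, and starting point all of small height. Finally, the corrector of Algorithms 3 and 4 is not uniquely defined at the all-ones point, and it remains open whether our bound holds from that point for every way of breaking ties.

## REFERENCES

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

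[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, arXiv:2206.08810, 2022.

[4] N. Alon and V. H. Vũ, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, 79 (1997), pp. 133–160.

[5] R. W. Cottle, J.-S. Pang, and V. Venkateswaran, *Sufficient matrices and the linear complementarity problem*, Linear Algebra Appl., 114/115 (1989), pp. 231–249.

[6] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), pp. 383–402.

[7] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[8] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

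[9] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, Oxford, 2008, Chapter XXII.

[10] J. Håstad, *On the size of weights for threshold gates*, SIAM J. Discrete Math., 7 (1994), pp. 484–492.

[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer-Verlag, 1991.

[12] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[13] F. A. Potra, *Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity*, SIAM J. Optim., 24 (2014), pp. 1–28.

[14] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, Chapel Hill, 1969, pp. 104–127.

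[15] H. Väliaho, *$P_*$-matrices are just sufficient*, Linear Algebra Appl., 239 (1996), pp. 103–108.

[16] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.
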